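# Local Updates Destabilize Selective State Space Models: A Sharp Horizon and Batch-Size Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Piaseczny, Shisher, Wang and Brinton bound the convergence of FedAvg and FedProx on selective state space models (SSMs), assuming that every iterate keeps a stability margin $\gamma$. We determine how long this assumption can be guaranteed. Consider exact gradients, a small step size $\eta$, $E\ge2$ local steps and heterogeneity $\mathcal H_{\rm TV}$. Whenever centralized gradient flow keeps the margin and reaches a global minimizer, both algorithms stay stable for $\Omega(\gamma^6/(\eta^2E^2\mathcal H_{\rm TV}))$ rounds. This horizon is sharp: under label skew, both make the recurrence unstable on that time scale while the average training loss stays near its minimum. With mini-batches, we find the exact batch size above which this drift occurs. It follows that the best worst-case rate of stable training over $T$ rounds is $\Theta(\gamma^{-3}\sqrt{\mathcal H_{\rm TV}/T})$, although tuning the conditional bound suggests $T^{-2/3}$. Under Mamba's parameterization, which forbids instability, the same drift stretches the memory to the order of the sequence length.

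## 1 Introduction

Selective SSMs such as Mamba [2] process a sequence through a recurrence whose transition depends on the input. A stable recurrence forgets old inputs geometrically, so its states, gradients and curvature can be bounded independently of the sequence length. Piaseczny et al. [1] used this to derive convergence bounds for FedAvg [3] and FedProx [4] with explicit dependence on the stability margin.

**Research Gap.** The theorems of [1] assume that all iterates remain stable, and the accompanying synthetic experiments enforce this by projection. One might hope to remove the assumption whenever centralized training is stable. The stable set is convex, so averaging never leaves it, and FedAvg with a small step follows the centralized gradient flow for a long time. This leads to the following question:

> ***If centralized training of a selective SSM is stable, for how many rounds does federated training remain stable, and what convergence rate can it reach in that time?***

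**Contributions.**

- **A guaranteed horizon.** For small steps and exact gradients, we replace the stability assumption by an explicit limit on the number of rounds (Theorem 4.1).
- **A matching lower bound with an exact threshold.** Label skew makes the recurrence unstable at that horizon, for any state size $N\ge2$ and from an open set of initializations. Sampling noise opposes the drift, and we identify where the two balance (Theorem 4.3).
- **The optimal stable rate.** We obtain matching bounds in $\gamma$, $\mathcal H_{\rm TV}$ and $T$ (Corollary 4.4).
- **Loss of margin in Mamba's parameterization.** The memory reaches the order of the sequence length within a number of rounds that does not depend on that length (Theorem 4.5).

## 2 Related Work

**Stability of Recurrent Models.** Miller and Hardt [5] analyze training under a stability constraint and show that gradient descent can diverge from an unstable initialization. Zucchet and Orvieto [6] show that long memory increases parameter sensitivity even in stable models. Both concern centralized training.

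**Drift in Distributed Learning.** The closest earlier idea is due to Lim, Kim and Moon [7]. They show that one round of FedAvg approximately descends a modified loss that rewards disagreement among client gradients. A similar expansion appears in [8], and Lemma A.1 is this known expansion.

Label noise moves SGD toward flat minimizers over $\eta^{-2}$ steps [9, 10], and local steps strengthen this effect for identical clients [11]. Our use of quantities conserved by gradient flow follows Katzenberger [12] and [10]. Collins et al. [13] show that heterogeneous local steps help learn linear representations. Khandelwal et al. [14] observe growing sharpness in federated experiments.

The lower bounds of [15, 16] concern globally smooth convex objectives, and the divergence example of [17] uses a client loss that is unbounded below. To our knowledge, no earlier result shows that local updates destabilize a recurrent model or determines how long this takes.

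## 3 System Model

**State Space Model.** Write $\operatorname{sp}(z)=\log(1+e^z)$ and $\sigma=\operatorname{sp}'$. The layer of [1] has parameters $W=(W_B,W_C,W_\Delta,A)$, where $W_B,W_C\in\mathbb R^{N\times D}$, $W_\Delta\in\mathbb R^{D\times D}$ and $A\in\mathbb R^N$. From $h_0=0$ and inputs $x_1,\dots,x_S$, it computes

$$\Delta_t=\operatorname{sp}(W_\Delta x_t),\qquad h_t=\exp(A\Delta_t^\top)\odot h_{t-1}+(W_Bx_t)(\Delta_t\odot x_t)^\top,\qquad y_t=h_t^\top W_Cx_t .$$

We call the rows of $h_t$ *modes*. The model is *stable* if all $A_n<0$, and has *margin* $\gamma$ if all $A_n\le-\gamma$. If some $A_n>0$, the transition of that mode exceeds one at every token.

The sequence loss is a weighted average of token losses. The weights in [1] are equal. We also use the last-token loss of sequence classification. The derivative bounds of [1] are proved token by token, so they cover both cases.

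**Distributed Optimization Environment.** Client $k$ has data distribution $\mathcal P_k$, objective $\mathcal L_k$ and weight $p_k$, with $\sum_kp_k=1$. Put $f=\sum_kp_k\mathcal L_k$ and $\mathcal H_{\rm TV}=\sum_kp_k\operatorname{TV}(\mathcal P_k,\sum_jp_j\mathcal P_j)^2$. Starting from $W_k^{r,0}=W^r$, one round is

$$W_k^{r,e+1}=W_k^{r,e}-\eta\big(g_k^{r,e}+\mu(W_k^{r,e}-W^r)\big),\qquad W^{r+1}=\sum_kp_kW_k^{r,E}. \tag{1}$$

Here $g_k^{r,e}$ is the gradient on a fresh independent mini-batch of size $\Xi$, and $\Xi=\infty$ denotes exact gradients. FedAvg has $\mu=0$ and FedProx has $\mu>0$.

Suppose that the dimensions, inputs, weights and loss derivatives are bounded by constants. At a model with margin $\gamma\le1$, Theorem 4.4 and Lemma B.4 of [1] give

$$\sum_kp_k\|\nabla\mathcal L_k-\nabla f\|^2=O(\gamma^{-4}\mathcal H_{\rm TV}). \tag{2}$$

Let $F_0$ be the initial excess loss. If all iterates keep the margin and $\eta E$ is at most a constant times $\gamma^4$, Corollary 4.8 of [1] gives for FedAvg

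$$\frac1T\sum_{r<T}\mathbb E\|\nabla f(W^r)\|^2=O\left(\frac{F_0}{\eta ET}+\frac{\eta}{\Xi\gamma^8}+\frac{\eta^2(E-1)}{\gamma^{12}}\Big(\frac1\Xi+E\mathcal H_{\rm TV}\Big)\right). \tag{3}$$

As $\Xi\to\infty$, optimizing (3) over $\eta$ gives the rate $T^{-2/3}$.

## 4 Theoretical Analysis

This section states and discusses the results. Complete proofs are in Appendices A–E.

### 4.1 A Guaranteed Stability Horizon

**Theorem 4.1 (Stability horizon).** Let the $\mathcal L_k$ be real analytic, let $\Xi=\infty$, and fix $E\ge2$ and $\mu\ge0$. Suppose that the gradient flow of $f$ from $W^0$ converges to $W^\infty$. Suppose also that, on the closed ball $\mathcal B$ of radius $\varrho>0$ about $W^\infty$,

$$f\ge f(W^\infty),\qquad \sum_kp_k\|\nabla\mathcal L_k-\nabla f\|^2\le\Gamma^2,$$

where $\Gamma>0$. Let $\mathcal U$ be any open set containing $\mathcal B$ and the flow. For all sufficiently small $\eta$, all global and local iterates stay in $\mathcal U$ through round

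$$T=\left\lfloor\frac{3\varrho^2}{\eta^2E(E-1)\Gamma^2}\right\rfloor,$$

and

$$\frac1T\sum_{r<T}\|\nabla f(W^r)\|^2\le\frac{2(f(W^0)-f(W^\infty))}{\eta ET}+O(\eta^2).$$

*Discussion.* Analyticity holds for cross-entropy on finite datasets, at any depth. The minimizer may be degenerate. For one layer, taking $\varrho=\gamma/2$ and using (2) gives a horizon of order $\gamma^6/(\eta^2E^2\mathcal H_{\rm TV})$.

### 4.2 Loss of Stability under Label Skew

**Definition 4.2 (Label-skew problem).** Let $D=2$. All clients see the same input $x_t=\xi_te_1$, with real $\xi_t$. The choice $\xi_t=1$ gives one-hot inputs. Client $k$ draws label 1 with probability $q_k$ and label 2 otherwise, where $\bar q=\sum_kp_kq_k\in(0,1)$. The loss is softmax cross-entropy at the last token.

Only $A$, the first columns $b,c$ of $W_B,W_C$, and $w=(W_\Delta)_{11}$ affect this loss. Writing $\Delta_t=\operatorname{sp}(w\xi_t)$, the output is $y_S=(z,0)$ with

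$$z=\xi_S\sum_{n=1}^Nb_nc_n\sum_{t=1}^S\xi_t^2\Delta_t\exp\Big(A_n\sum_{j>t}\Delta_j\Big). \tag{4}$$

Thus $\mathcal L_k=\operatorname{sp}(z)-q_kz$, and $f$ attains its minimum $f^*$ exactly where $z=z^*:=\sigma^{-1}(\bar q)$. Also $\mathcal H_{\rm TV}=\sum_kp_k(q_k-\bar q)^2$. Define

$$\chi=(E-1)\mathcal H_{\rm TV}-\frac1\Xi\sum_kp_k^2q_k(1-q_k),\qquad T_*=\frac{\gamma^6}{\eta^2E\chi}\quad(\text{for }\chi>0).$$

**Theorem 4.3 (Destabilization and its threshold).** Fix $N\ge2$, $E\ge1$, $\Xi$, the numbers $p_k,q_k$, and constants $B\ge2$ and $M,\varepsilon>0$. There is $\lambda_0>0$, depending only on these, with the following property.

Let $\max\{\gamma,\eta\gamma^{-4},\eta\mu\}\le\lambda_0$. Consider any label-skew problem with $S=\lceil1/\gamma\rceil$ and $1/B\le|\xi_t|\le1$. Take any initialization with

$$-B\gamma\le A_n\le-\gamma,\qquad 1/B\le|b_n|,|c_n|\le B,\qquad|w|\le B,$$

in which the products $b_nc_n$ do not all have the same sign. Each of the following holds with probability at least $1-\varepsilon$.

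**(a)** If $\chi>0$, then $\max_nA_n^\tau\ge\gamma$ at some round $\tau\le C_1T_*$. Moreover, $\sum_{r<\tau}(f(W^r)-f^*)\le\varepsilon T_*$.

**(b)** If $\chi>0$ and $|z(W^0)-z^*|\le B$, the global model has margin $\gamma/2$ through round $c_1T_*$.

**(c)** If $\chi\le0$, $N=2$ and $|z(W^0)-z^*|\le B$, the global model has margin $\gamma/2$ through round $M\gamma^6/\eta^2$.

The constants $c_1,C_1>0$ depend only on $B$ and $N$.

*Proof sketch and discussion.* Consider two modes of opposite sign. A client that wants a larger logit lengthens the memory of the positive mode and shortens that of the negative mode. A client that wants a smaller logit does the reverse. These moves cancel at the server to first order. However, the magnitude of a mode's contribution is convex in $A_n$, so lengthening accelerates during local training and shortening slows down. On average, both memories grow.

Part (c) includes $E=1$, which is ordinary mini-batch SGD, so the local steps cause the instability. Parts (a) and (b) show that the average training loss does not reveal it. The step-size range has the same order in $\gamma$ as that of (3).

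Larger batches improve (3), but they also increase $\chi$. For $K$ equally weighted clients, $\chi>0$ as soon as $4K\Xi(E-1)\mathcal H_{\rm TV}>1$. With the values $K=4$, $\Xi=64$ and $E=16$ used in [1], a standard deviation of one percentage point in the label frequencies suffices.

### 4.3 The Convergence Rate of Stable Training

**Corollary 4.4 (Optimal horizon and rate).** Fix $E\ge2$ and $\mu\ge0$. Consider single-layer cross-entropy problems on finite datasets whose centralized flow keeps margin $\gamma\le1$ and converges to a global minimizer $W^\infty$. Let the dimensions, inputs, $\|W^\infty\|$ and $F_0$ be bounded by constants, and let $\mathcal H_{\rm TV}>0$.

**(i)** Let $\Xi=\infty$. On every such problem, training is stable for $\Omega(\gamma^6/(\eta^2E^2\mathcal H_{\rm TV}))$ rounds when $\eta$ is small. For all large $T$, some step size keeps it stable through round $T$ and gives

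$$\frac1T\sum_{r<T}\|\nabla f(W^r)\|^2=O\Big(\gamma^{-3}\sqrt{\mathcal H_{\rm TV}/T}\Big).$$

**(ii)** Fix $\Xi$ and $p_k,q_k$ with $\bar q=1/2$ and $\chi>0$. For all small $\gamma$, this class contains a label-skew problem with the following property. Every $\eta\le\lambda_0\gamma^4$ that keeps training stable through round $T$ with probability at least $1/2$ has

$$\frac1T\sum_{r<T}\mathbb E\|\nabla f(W^r)\|^2=\Omega\Big(\gamma^{-3}\sqrt{\chi/(ET)}\Big).$$

**(iii)** For every $\mathcal H_{\rm TV}\in(0,1/4]$ and small $\gamma$, the horizon in (i) is also attained, as $\eta\to0$, with one-hot inputs and equal weights on all tokens.

*Discussion.* For exact gradients, $\chi/E\ge\mathcal H_{\rm TV}/2$, so (i) and (ii) match. The step size $\eta\asymp T^{-1/3}$ that optimizes (3) makes the model unstable for all large $T$. The rate $T^{-2/3}$ therefore cannot be reached by a stable run.

### 4.4 Mamba's Parameterization

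Mamba writes $A=-e^a$ and trains $a$. This keeps $A$ negative, but it does not preserve a margin independent of the sequence length.

**Theorem 4.5 (Loss of margin).** Consider a label-skew problem with $N=1$, $\xi_t=1$, any length $S$, and $\chi>0$. Run (1) in the coordinates $(c,b,a,w)$, with $\mu$ fixed. Start at a global minimizer with

$$b\ge1,\qquad|c|\le c_0,\qquad A=-\gamma,\qquad\gamma\operatorname{sp}(w)\le1,$$

where $c_0>0$ is an absolute constant. With probability tending to one as $\eta\to0$, the transition $\rho=\exp(A\operatorname{sp}(w))$ satisfies $1-\rho\le6/S$ at some round

$$r\le\frac{5\gamma^2}{\eta^2E\chi}.$$

*Discussion.* The bound on $r$ does not involve $S$, although how small $\eta$ must be does. At that round, the factors $(1-\rho)^{-1}$ in the constants of [1] are at least $S/6$.

## 5 Conclusion

For exact gradients and small steps, the stability assumption of [1] can be replaced by the condition $\eta^2E^2\mathcal H_{\rm TV}T\lesssim\gamma^6$, provided centralized training keeps the margin and reaches a global minimizer. This condition cannot be relaxed by more than a constant factor.

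*Limitations and outlook.* Theorem 4.1 needs exact gradients and does not quantify how small the step must be. The lower bounds use one input sequence shared by all clients. We do not treat AdamW, projected updates or drift correction, and we report no experiments.

### AI use statement

This paper was written by an AI system. Its proofs have not been checked numerically or by a proof assistant.

# Appendix

## A Stability Horizon Proof

**Lemma A.1 (One-round expansion, cf. [7, 8]).** Let $\Xi=\infty$, and put

$$\kappa=\frac{E(E-1)}4,\qquad V=\sum_kp_k\|\nabla\mathcal L_k\|^2,\qquad\Psi=-(\eta E-2\kappa\mu\eta^2)f+\kappa\eta^2V.$$

Uniformly on compact sets, $W^{r+1}=W^r+\nabla\Psi(W^r)+O(\eta^3)$.

**Proof of Lemma A.1:** We have $W_k^{r,e}-W^r=-e\eta\nabla\mathcal L_k+O(\eta^2)$, with derivatives taken at $W^r$. Local step $e$ is therefore

$$-\eta\nabla\mathcal L_k+e\eta^2(\nabla^2\mathcal L_k+\mu I)\nabla\mathcal L_k+O(\eta^3).$$

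Sum over $e<E$ and average over $k$. ∎

**Proof of Theorem 4.1:** Normalize $f(W^\infty)=0$. Write $f_r=f(W^r)$ and $s_r=\|W^{r+1}-W^r\|$. The Łojasiewicz inequality for analytic functions gives $C>0$ and $\theta\in(0,1)$ with $f^\theta\le C\|\nabla f\|$ near $W^\infty$ (see [18]). Fix a small $\iota\in(0,\varrho/4)$ such that this holds within distance $\iota$ of $W^\infty$.

*Step 1: approaching the minimizer.* By Lemma A.1, a round is an Euler step of length $\eta E$ for the gradient flow, with error $O(\eta^2)$. The iterates therefore converge to the flow on bounded time intervals as $\eta\to0$. They stay in $\mathcal U$ and reach any prescribed neighborhood of $W^\infty$ at a round $r_0=O(1/\eta)$.

*Step 2: reducing the loss.* We use the path-length argument of [18]. While $f_r>\iota\eta$ and $\|W^r-W^\infty\|\le\iota$, we have $\|\nabla f\|/\eta\to\infty$ uniformly as $\eta\to0$. The update is then $-\eta E\nabla f$ up to relative error $o(1)$, so

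$$f_r-f_{r+1}\ge\tfrac12s_r\|\nabla f(W^r)\|\ge s_rf_r^\theta/(2C).$$

By concavity, $s_r\le\frac{2C}{1-\theta}(f_r^{1-\theta}-f_{r+1}^{1-\theta})$. This phase thus has path length $O(f_{r_0}^{1-\theta})$. If the neighborhood in Step 1 is small enough, the iterates stay within $\iota$ of $W^\infty$ up to and including the first round $r_1\ge r_0$ with $f_{r_1}\le\iota\eta$.

*Step 3: bounding the drift.* Suppose that $r_2\le T$ is the first round after $r_1$ with $\|W^{r_2}-W^\infty\|>\varrho-\iota$. Since $\nabla^2\Psi=O(\eta)$ on $\mathcal B$, Lemma A.1 gives, for $r_1\le r<r_2$,

$$\Psi(W^{r+1})-\Psi(W^r)\ge s_r^2-O(\eta^3s_r+\eta s_r^2)\ge(1-O(\eta))s_r^2-O(\eta^5).$$

We have $\Psi(W^{r_1})\ge-E\iota\eta^2$. Because $f\ge0$ on $\mathcal B$, the descent lemma gives $\|\nabla f\|^2=O(f)$ within distance $\varrho-\iota/2$ of $W^\infty$. Together with $V\le\Gamma^2+\|\nabla f\|^2$, this yields $\Psi(W^{r_2})\le\kappa\eta^2\Gamma^2$ for small $\eta$. By Cauchy–Schwarz,

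$$(\varrho-2\iota)^2\le T\sum_{r_1\le r<r_2}s_r^2\le\frac34\varrho^2\Big(1+\frac{E\iota}{\kappa\Gamma^2}+O(\eta)\Big).$$

This is false when $\iota$, and then $\eta$, are small. So no such $r_2$ exists. Local iterates are within $O(\eta)$ of global ones, which proves containment.

Finally, $f_{r+1}\le f_r-\frac{\eta E}2\|\nabla f(W^r)\|^2+O(\eta^3)$. Summing and using $f_T\ge0$ gives the gradient bound. ∎

## B Auxiliary Lemma for Label Skew

In a label-skew problem, the mini-batch gradient is $(\sigma(z)-\hat q)\nabla z$. The empirical frequencies $\hat q_k^e$ are independent across clients, steps and rounds, with mean $q_k$ and variance $q_k(1-q_k)/\Xi$.

We allow rescaled coordinates $X$ and a rescaled logit $Z=\gamma z$, with $\gamma\le1$. Suppose that in these coordinates a local step from the broadcast point $X$ is

$$X_k^{e+1}-X=\nu(X_k^e-X)+\epsilon\,d_k^e\,v(X_k^e),\qquad d_k^e=\hat q_k^e-\sigma(z(X_k^e)), \tag{5}$$

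where $v$ is a vector field, $\nu=1-\eta\mu\in[0,1]$ and $\epsilon=\gamma\lambda$. Write $\partial_vF=\langle\nabla F,v\rangle$, and put

$$m=\partial_vv,\qquad\omega=\partial_vZ,\qquad\zeta=z-z^*,\qquad Y=\gamma\zeta,\qquad g=\sigma(z)-\bar q.$$

**Lemma B.1 (Drift of conserved quantities).** Let $X^0\in\mathcal R$. On a neighborhood of $\mathcal R$ of fixed radius, suppose that $Z$, $v$, a function $F$ and their first three derivatives are bounded, and that $\omega$ is bounded below by a positive constant. Let $T=O(\epsilon^{-2})$, and let $\tau$ be the minimum of $T$ and the first round outside $\mathcal R$. For small $\lambda$:

1. $\epsilon^2\,\mathbb E\sum_{r<\tau}\zeta_rg_r=O(\lambda)$.
2. $\Pr(\max_{r\le\tau}|Y_r|\ge y)\le(Y_0^4+O(\epsilon))/y^4$ for $y>0$.
3. If $|\partial_vF|\le\beta|Y|$ and $|\partial_v\partial_vF|\le\beta$ on $\mathcal R$, then
$$\mathbb E\max_{t\le\tau}\Big|F(X^t)-F(X^0)-\frac{\epsilon^2E\chi}2\sum_{r<t}\partial_mF(X^r)\Big|=O(\beta+\lambda+\eta\mu).$$

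The constants depend only on the assumed bounds, $E$ and $\bar q$.

**Proof of Lemma B.1:** Consider a round from $X\in\mathcal R$ to $X^+$. Let $t_k^e=\sum_{j<e}\nu^{e-1-j}d_k^j$. Since $|d_k^e|\le1$, equation (5) gives $X_k^e=X+\epsilon t_k^ev+O(\epsilon^2)$. Substituting this back into (5),

$$X^+=X+\epsilon Uv+\epsilon^2\psi m+O(\epsilon^3),$$

where

$$U=\sum_kp_kt_k^E,\qquad\psi=\sum_kp_k\sum_{e<E}\nu^{E-1-e}d_k^et_k^e.$$

Taylor's formula and the identity $\partial_v\partial_vF=\nabla^2F[v,v]+\partial_mF$ now give

$$F(X^+)-F(X)=\epsilon U\partial_vF+\tfrac12\epsilon^2U^2\partial_v\partial_vF+\epsilon^2(\psi-\tfrac12U^2)\partial_mF+O(\epsilon^3). \tag{6}$$

The logit changes by $O(\lambda)$ within a round, so $d_k^e=\hat q_k^e-\bar q-g+O(\lambda)$. Let $\mathbb E_r$ denote expectation given the history before the round. By independence,

$$\begin{aligned}
\mathbb E_rU&=-g\sum_{j<E}\nu^j+O(\lambda),\\
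\mathbb E_r\psi&=\tbinom E2(\mathcal H_{\rm TV}+g^2)+O(\lambda+\eta\mu),\\
\mathbb E_rU^2&=E^2g^2+\frac E\Xi\sum_kp_k^2q_k(1-q_k)+O(\lambda+\eta\mu).
\end{aligned}$$

Consequently,

$$\mathbb E_r[\psi-\tfrac12U^2]=\tfrac E2(\chi-g^2)+O(\lambda+\eta\mu). \tag{7}$$

The function $g$ has the sign of $\zeta$, and $|g|\asymp\min(1,|\zeta|)$. Since $Y$ is bounded, it follows that

$$|\zeta|\le1+O(\zeta g),\qquad g^2=O(\zeta g),\qquad Y^2=O(\gamma\zeta g). \tag{8}$$

For small $\lambda$, the first of these bounds gives

$$Y\,\mathbb E_rU\le-\gamma\zeta g+O(\epsilon|\zeta|)\le-\tfrac12\gamma\zeta g+O(\epsilon). \tag{9}$$

*Claim 1.* We have $Y^+=Y+\epsilon\omega U+O(\epsilon^2)$. By (9),

$$\mathbb E_r(Y^+)^2-Y^2\le-\epsilon\gamma\omega\zeta g+O(\epsilon^2).$$

Summing up to $\tau$ gives $\epsilon\gamma\,\mathbb E\sum_{r<\tau}\zeta_rg_r=O(1)$. Multiply by $\lambda$.

*Claim 2.* In the same way, (9) gives $\mathbb E_r(Y^+)^4-Y^4\le O(\epsilon^2Y^2+\epsilon^3)$. By (8) and Claim 1, the expected sum of the right side is $O(\epsilon)$. Apply optional stopping at the earlier of $\tau$ and the first round with $|Y|\ge y$.

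*Claim 3.* By (6) and (7), the conditional mean increment of $F$ differs from $\frac12\epsilon^2E\chi\,\partial_mF$ by

$$O\big(\beta\epsilon\gamma\zeta g+\beta\epsilon^2|\zeta|+\epsilon^2(\beta+g^2+\lambda+\eta\mu)\big).$$

By (8) and Claim 1, these errors have expected sum $O(\beta+\lambda+\eta\mu)$. The martingale increments are $O(\epsilon\beta+\epsilon^2)$. Doob's inequality bounds the expected maximum of their partial sums by $O(\beta+\epsilon)$. ∎

## C Destabilization Proof

**Proof of Theorem 4.3:** Changing the sign of $c$ if necessary, assume $\xi_S>0$.

*Step 1: rescaling.* Put $\alpha=A/\gamma$, $P_n=b_nc_n$ and $X=(\alpha,b,c,w)$. By (4),

$$Z=\sum_nP_n\varphi(\alpha_n,w),\qquad\varphi(y,w)=\gamma\xi_S\sum_t\xi_t^2\Delta_te^{ys_t},\qquad s_t=\gamma\sum_{j>t}\Delta_j.$$

The updates have the form (5) with

$$\epsilon=\eta\gamma^{-3},\qquad\lambda=\eta\gamma^{-4},\qquad v=(\nabla_\alpha Z,\ \gamma^2\nabla_{b,c,w}Z).$$

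Let $|w|\le B+1$ and $y\le2$. Then $\Delta_t\asymp1$ with bounded derivatives, $0\le s_t=O(1)$, and $|\partial_w^js_t|=O(s_t)$. Each derivative of $e^{ys_t}$ of order $j$ is $O((1+|y|s_t)^je^{ys_t})=O(1)$. Hence all derivatives of $\varphi$ of any fixed order are bounded uniformly in $\gamma$.

Let primes denote derivatives in $y$. Since $s_t\asymp1$ for $t\le S/2$, both $\varphi'$ and $\varphi''$ are bounded below by positive constants on bounded intervals of $y$, again uniformly in $\gamma$.

*Step 2: nearly conserved quantities.* Define

$$u_n=\frac1{P_n}\int_0^{\alpha_n}\frac{dy}{\varphi'(y,w)}.$$

In the regions used below, whenever $\alpha_n$ is bounded,

$$\partial_vu_n=1+O(\gamma^2),\qquad\partial_mu_n=P_n\varphi''(\alpha_n,w)+O(\gamma^2).$$

The derivatives of these remainders are also $O(\gamma^2)$. For modes with $P_i>0>P_j$, the function $F_{ij}=u_i-u_j$ therefore satisfies

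$$\partial_vF_{ij}=O(\gamma^2),\qquad\partial_mF_{ij}=|P_i|\varphi''(\alpha_i,w)+|P_j|\varphi''(\alpha_j,w)+O(\gamma^2). \tag{10}$$

Also $\omega\ge P_i^2\varphi'(\alpha_i,w)^2$ is bounded below.

Let $F$ be $F_{ij}$ or one of the coordinates $b_n,c_n,w$. In each case $\partial_vF$ and its derivatives are $O(\gamma^2)$. Set $\tilde F=F-Y\partial_vF/\omega$. Then $\tilde F-F$ and its derivatives are $O(\gamma^2)$, and

$$\partial_v\tilde F=-Y\,\partial_v(\partial_vF/\omega).$$

So Lemma B.1 applies to $\tilde F$ with $\beta=O(\gamma^2)$. Fix any $\iota\in(0,1/(2B)]$. By Markov's inequality, with probability tending to one as $\lambda_0\to0$,

$$\Big|F(X^\tau)-F(X^0)-\frac{\epsilon^2E\chi}2\sum_{r<\tau}\partial_mF(X^r)\Big|<\frac\iota2. \tag{11}$$

Every region $\mathcal R$ below includes the constraint that each of $b_n,c_n,w$ is within $\iota$ of its initial value. For these coordinates $\partial_mF=O(\gamma^2)$, so (11) excludes an exit through that constraint.

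*Step 3: part (a).* Fix $P_i>0>P_j$ and $F=F_{ij}$. Let $\mathcal R$ also require $\alpha_n<1$ for all $n$, and $\alpha_i,\alpha_j>-\Lambda$.

Since $\varphi'$ is bounded above, $u_i\to-\infty$ as $\alpha_i\to-\infty$, and $-u_j\to-\infty$ as $\alpha_j\to-\infty$, uniformly in $\gamma$. Both $u_i$ and $-u_j$ are bounded above for $\alpha_i,\alpha_j\le2$. We can thus choose $\Lambda=\Lambda(B)$ so that, in this range, $\min(\alpha_i,\alpha_j)\le-\Lambda$ forces $F<F(X^0)-1$.

For small $\lambda_0$, there are $C_2,c_2>0$, depending only on $B$, with $|F(X^r)|\le C_2$ for $r\le\tau$ and $\partial_mF\ge c_2$ on $\mathcal R$. Take $C_1=4(C_2+1)/c_2$ and $T=\lceil C_1T_*\rceil$. Since $T_*=1/(\epsilon^2E\chi)$, inequality (11) gives

$$F(X^\tau)-F(X^0)\ge\frac{c_2\tau}{2T_*}-\frac\iota2.$$

This excludes an exit through $-\Lambda$. The left side is at most $2C_2$, so it also forces $\tau<C_1T_*$. The process must therefore exit through $\alpha_n\ge1$ for some $n$, that is, $A_n^\tau\ge\gamma$.

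Convexity in $z$ gives $f-f^*\le\zeta g$. The loss bound follows from Claim 1 of Lemma B.1 and Markov's inequality.

*Step 4: parts (b) and (c).* Now let $\mathcal R$ require $-\Lambda<\alpha_n<-1/2$ for all $n$. Since $|Y_0|\le B\gamma$, Claim 2 gives $|Z(X^\tau)-Z(X^0)|\le\iota$ with probability tending to one.

Put $\delta_n=u_n(X^\tau)-u_n(X^0)$. Freezing $b,c,w$ changes $Z$ and $u_n$ by $O(\iota)$. With those coordinates frozen, the derivative of $P_n\varphi$ with respect to $u_n$ is $P_n^2\varphi'^2$. By the mean value theorem,

$$\sum_n\omega_n\delta_n=O(\iota), \tag{12}$$

where the $\omega_n$ are bounded above and below by positive constants. These constants and the one in (12) may depend on $\Lambda$.

For (b), take $\Lambda=B+1$ and $T=\lfloor c_1T_*\rfloor$. By (10) and (11), $|\delta_i-\delta_j|=O(c_1+\iota)$ for all pairs of opposite sign, and hence for all pairs. Then (12) gives $|\delta_n|=O(c_1+\iota)$. For small $c_1$ and $\iota$, each $\alpha_n$ has moved by less than $1/2$. So $X^\tau\in\mathcal R$ and $\tau=T$.

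For (c), take $T=\lfloor M/\epsilon^2\rfloor$ and order the modes so that $P_1>0>P_2$. Since $\chi\le0$, equations (10) and (11) give

$$-C_3\le\delta_1-\delta_2\le\iota.$$

Here $C_3$ is independent of $\Lambda$ for small $\lambda_0$, because $\varphi''$ is bounded above on all of $y\le2$. By (12), both $\delta_1$ and $-\delta_2$ lie in $[-C_3-O(\iota),O(\iota)]$.

As $|\partial\alpha_n/\partial u_n|=|P_n|\varphi'$ is bounded, each $\alpha_n$ rises by at most $O(\iota)$ and falls by at most $C_4+O(\iota)$, with $C_4$ independent of $\Lambda$. Choose $\Lambda=B+C_4+1$, then $\iota$, then $\lambda_0$. Again $X^\tau\in\mathcal R$ and $\tau=T$. ∎

## D Optimal Horizon and Rate Proof

**Proof of Corollary 4.4:**

*Part (i).* Apply Theorem 4.1 with $\varrho=\gamma/2$ and $\mathcal U=\{\max_nA_n<0\}$. The ball $\mathcal B$ has margin $\gamma/2$, so (2) allows $\Gamma^2\asymp\gamma^{-4}\mathcal H_{\rm TV}$. This gives the horizon. Choosing $\eta$ so that the horizon equals $T$ gives $\eta E\asymp\gamma^3/\sqrt{\mathcal H_{\rm TV}T}$, and hence the rate.

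*Part (ii).* Take $N=2$, $\xi_t=1$, $S=\lceil1/\gamma\rceil$ and

$$A_1=A_2=-2\gamma,\qquad b_1=b_2=1,\qquad c_2=-1,\qquad w=0.$$

Choose $c_1=1+O(\gamma)$ so that $z=1$. Here $z^*=0$. Along the gradient flow, $Z$ decreases from $\gamma$ to $0$. Since $\omega$ is bounded below, $X$ travels a distance $O(\gamma)$. The problem is therefore in the stated class.

Near $X^0$, one round moves $X$ by $O(\eta E\gamma^{-3})$, with an absolute constant. For a small absolute $c_3>0$ and all $r\le c_3\gamma^4/(\eta E)$, we thus have $z\ge1/2$ and $\|\nabla_Wz\|^2\asymp\gamma^{-4}$. Hence

$$\frac1T\sum_{r<T}\|\nabla f(W^r)\|^2=\Omega\Big(\min\Big\{\gamma^{-4},\frac1{\eta ET}\Big\}\Big).$$

By Theorem 4.3(a) with $B=2$ and $\varepsilon=1/4$, stability with probability at least $1/2$ requires $T\le C_1T_*$. This rearranges to

$$\frac1{\eta ET}\ge C_1^{-1/2}\gamma^{-3}\sqrt{\frac\chi{ET}}.$$

Since $\chi\le E$, the claim follows.

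*Part (iii).* Keep $N=2$, $x_t=e_1$ and $S=\lceil1/\gamma\rceil$. Give all positions of a sequence the same label and average their losses. Use two equally weighted clients with $q_{1,2}=1/2\pm\sqrt{\mathcal H_{\rm TV}}$.

Swapping the two modes and negating $c$ is an isometry that negates every logit, so it swaps the client objectives. Both algorithms therefore preserve its fixed subspace

$$A_1=A_2=A,\qquad b_1=b_2=b,\qquad c_1=-c_2=c.$$

On this subspace all logits vanish and $f$ is minimal. By Lemma A.1, the iterates follow Euler's method for $\dot W=\nabla V$, with step $\kappa\eta^2$ and error $O(\eta^3)$ per round.

By symmetry, $\nabla V$ is tangent to the subspace. There, with $\Delta=\operatorname{sp}(w)$,

$$V=2\mathcal H_{\rm TV}\big[(b^2+c^2)\bar\phi^2+b^2c^2(\partial_A\bar\phi)^2\big],\qquad\bar\phi=\frac\Delta S\sum_{t=1}^S\sum_{j=0}^{t-1}e^{jA\Delta}.$$

For $|A|\le2\gamma$, $|w|\le1$ and $j\le2$, we have $\partial_A^j\bar\phi\asymp\gamma^{-j-1}$ and $\partial_w\partial_A^j\bar\phi=O(\gamma^{-j-1})$. While $b,c\in[1/2,2]$, it follows that

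$$\dot A\asymp\mathcal H_{\rm TV}\gamma^{-5},\qquad|\dot b|+|\dot c|+|\dot w|=O(\mathcal H_{\rm TV}\gamma^{-4}).$$

Start from $(A,b,c,w)=(-2\gamma,1,1,0)$. Then $A$ reaches $2\gamma$ in time $O(\gamma^6/\mathcal H_{\rm TV})$, while the other coordinates move by $O(\gamma^2)$. Dividing this time by $\kappa\eta^2$ proves the claim. ∎

## E Loss of Margin Proof

**Proof of Theorem 4.5:**

*Step 1: the limiting equation.* Apply Lemma B.1 without rescaling, so that $X=W$, $Z=z$, $v=\nabla z$ and $\epsilon=\lambda=\eta$. Near the surface $\{z=z^*,\,b>0\}$, let $\Pi$ send each point to the surface along the flow line of $v$. This map is smooth by transversality, and $\partial_v\Pi=0$. On the surface, its derivative is the orthogonal projection onto $v^\perp$.

Consider a solution, starting at $W^0$ and defined on a compact time interval, of

$$\dot W=m-\frac{\langle m,v\rangle}{\|v\|^2}v. \tag{13}$$

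Let $\mathcal R$ be a thin neighborhood of this curve. Claim 2 gives $\max_{r\le\tau}\|W^r-\Pi(W^r)\|\to0$ in probability. Claim 3, applied with $\beta=0$ to the components of $\Pi$, shows that $\Pi(W^r)$ follows Euler's method for (13) with step $\eta^2E\chi/2$ and vanishing cumulative error. By Grönwall's inequality, $W^r$ converges uniformly in probability to the solution at time $t=r\eta^2E\chi/2$. In particular, it stays in $\mathcal R$ with probability tending to one.

*Step 2: the direction of the drift.* Put $\vartheta=(b,a,w)$, $\Delta=\operatorname{sp}(w)$ and $\theta=e^a\Delta$, so that $\rho=e^{-\theta}$. Then

$$z=c\,s(\vartheta),\qquad s=b\Delta\frac{1-e^{-S\theta}}{1-e^{-\theta}}.$$

Let $J(y)=y/(e^y-1)$, $\varsigma=J(\theta)-J(S\theta)\in[0,1]$ and $\ell=\sigma(w)/\Delta\in(0,1]$. Direct differentiation gives

$$\nabla\log s=(1/b,\,-\varsigma,\,\ell(1-\varsigma)),\qquad\nabla\log\theta=(0,1,\ell).$$

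The functions $yJ'(y)$ and $\ell'(w)$ are bounded. So $\|\nabla s\|+\|\nabla^2s\|=O(s)$ for $b\ge1$, with an absolute constant. In the coordinates $(c,\vartheta)$,

$$v=(s,\ c\nabla s),\qquad m=\big(c\|\nabla s\|^2,\ s\nabla s+c^2\nabla^2s\,\nabla s\big).$$

For $|c|\le1$, this gives $\langle m,v\rangle/\|v\|^2=O(|c|s)$. In the time $t'$ defined by $dt'=s^2dt$, equation (13) becomes

$$\frac{d\vartheta}{dt'}=\nabla\log s+O(c^2).$$

*Step 3: the hitting time.* If $\theta\le5/S$ initially, there is nothing to prove. While $5/S\le\theta\le1$, we have $\varsigma\ge J(1)-J(5)>0.54$. If also $b\ge1$ and $|c|\le c_0$, with $c_0$ small, then

$$\frac{d\log\theta}{dt'}\le1-2\varsigma+O(c_0^2)\le-\frac1{20},\qquad\frac{d\log s}{dt'}\ge\varsigma^2-O(c_0^2)\ge\frac14.$$

The conditions on $b$ and $c$ persist, because $db/dt'>0$ at $b=1$ and $|c|=|z^*|/s$ does not increase. The speed of $\vartheta$ is bounded in the time $t'$, so the solution exists until $\theta=5/S$. This happens at an original time

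$$t\le s_0^{-2}\int_0^\infty e^{-t'/2}\,dt'=2/s_0^2.$$

Initially $s_0\ge\Delta(1-e^{-5})/\theta\ge0.99/\gamma$, so $t\le2.05\gamma^2$. By Step 1, with probability tending to one, the iterates have $1-\rho\le\theta\le6/S$ at a round no later than $5\gamma^2/(\eta^2E\chi)$. ∎
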